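# Bottleneck Chernoff Information and the Adaptive Measurement Cost of $M$-ary Gaussian Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many real-valued linear measurements are needed to decide which of $M$ zero-mean Gaussian distributions in dimension $N$ generated a sequence of independent samples. Measurements are chosen adaptively, may combine several samples, and may return to samples measured before. Suppose that each pair of covariance matrices has a generalized eigenvalue outside $(e^{-\varepsilon},e^{\varepsilon})$, with $\varepsilon$ small, so that its best scalar observation has Chernoff information at least of order $\varepsilon^2$. Suppose also that all generalized eigenvalues are polynomially bounded in $N$. We prove that $(N+\ln M)/\varepsilon^2$ measurements, up to a factor polylogarithmic in $N$, suffice for a fixed error probability. No structure is assumed. Full observation gives the product $N\ln M$ in place of this sum. For $N\le M\le 2^{N(N+1)/2}$, the bound is optimal in the worst case up to the polylogarithmic factor. For normalized Gaussian trees with weights bounded away from $\pm1$, it gives $N/\varepsilon^2$ measurements up to logarithms. Schemes that never return to a sample need order $N^2/\varepsilon^2$ on some such lists, even if they are adaptive. The results concern measurements and not running time.

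## I. Introduction

Gaussian graphical models, and Gaussian trees in particular, describe many dependent variables with few parameters. The error exponents for learning such models from complete samples have been studied in detail [4]. When one of $M$ models must be selected, the exponent is the smallest pairwise Chernoff information [5], so a single bottleneck pair governs the test. If each real number read from the data has a price, the relevant resource is the number of readings.

Li, Wei, Wang and Yuan [1] studied this resource by normalizing Chernoff information by the number of real measurements. They considered two Gaussian trees related by one grafting operation. They showed that the best scalar linear transformation (LT) is governed by the maximum generalized eigenvalue, and that it beats full observation per measurement. They also formulated the $M$-ary design problem. Their later work [2], [3] finds the optimal LT of any dimension for two hypotheses. With many hypotheses, each pair has its own best direction, and the observer does not know which pair matters.

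Several related questions have been studied. Covariance sketching applies a linear map to every sample [6], or stores quadratic functions averaged over all samples [7]. Active graphical model selection chooses which coordinates of each new sample to read [8], [9]. For a planted low-rank matrix, the power method needs nearly linearly many adaptive measurements, and Kacham and Woodruff [10] bound the number of rounds that this requires.

The closest work on arbitrary families is that of Amsel et al. [11]. They approximate a matrix by one of $M$ candidates in Frobenius norm, using $O(\ln M)$ bilinear queries or about $\sqrt{\ln M}$ matrix-vector products. Separation by a generalized eigenvalue is a spectral-norm condition, and passing through the Frobenius norm can lose a factor $\sqrt N$ in accuracy.

In this paper, we allow a measurement to combine samples and to revisit them. Let $\varepsilon^2$ be the order of the bottleneck scalar Chernoff information. The general bounds known to us are $N\ln M/\varepsilon^2$ from maximum likelihood, $N^2/\varepsilon^2$ from the sample covariance, and about $M/\varepsilon^2$ from pairwise tests. For a list of exponentially many trees, none of these is below $N^2/\varepsilon^2$.

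Our main results are the following.

- For every list with polynomially bounded generalized eigenvalues, $(N+\ln M)/\varepsilon^2$ measurements suffice at fixed error probability, up to a factor polylogarithmic in $N$. Theorem 1 gives the dependence on conditioning in general.
- Both terms are necessary in the worst case (Theorem 2). If $\ln M\ge N$ and all pairwise distances are of order $\varepsilon$, the bound is nearly tight for that particular list (Corollary 1).
- For normalized trees with weights bounded away from $\pm1$, about $N/\varepsilon^2$ measurements suffice. Without revisiting samples, no scheme improves on full observation by more than a constant factor in the worst case (Theorem 3).

The main new tool is Proposition 1. From a few Gaussian vectors near an unknown member of a family of subspaces, it finds a small subspace that captures half of their variance in expectation. It works even when the vectors are far too few to identify that member.

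Section II gives the system model. Section III presents the propositions that reduce the dimension of the problem. Section IV states the bounds and compares the observation models, and Section V concludes. The proofs are in the appendices.

## II. System Model

Let $N,M\ge2$, and let $\Sigma_1,\dots,\Sigma_M$ be known positive definite $N\times N$ matrices. Slot $t$ carries an independent sample $\mathbf x_t\sim\mathcal N(0,\Sigma)$, and $X=[\mathbf x_1,\dots,\mathbf x_n]$. The number of slots is finite and is not charged.

A normalized Gaussian tree has unit variances, and the correlation of two nodes is the product of the edge weights on the path between them. A grafting operation cuts an edge and reattaches the detached part to another node with the same weight.

A *measurement* is one real linear function of the entries of $X$. A *scheme of cost $K$* makes at most $K$ measurements, each chosen from the earlier readings and private randomness. It has error $\delta$ if, for each $i$, it outputs $i$ with probability at least $1-\delta$ when $\Sigma=\Sigma_i$. Our schemes use only measurements $\mathbf a^TX\mathbf b$. Our lower bounds allow all linear measurements.

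A scheme is *one-pass* if it handles the slots in consecutive blocks and never returns to a block. The length of a block and all measurements on it are chosen before it is read, and may depend on earlier blocks. This class contains full observation, the LT observation of [1], an LT adapted from slot to slot, active sampling of coordinates, and every non-adaptive scheme.

We compare two models by the Thompson metric
$$
d(\Sigma,\Sigma')=\max\{|\ln\lambda|:\lambda\text{ is an eigenvalue of }\Sigma'\Sigma^{-1}\}.
$$
It is the least $d$ such that $e^{-d}\Sigma\preceq\Sigma'\preceq e^{d}\Sigma$. It is invariant under invertible linear changes of variables, and
$$
\|\Sigma-\Sigma'\|\le\big(e^{d(\Sigma,\Sigma')}-1\big)\|\Sigma\|,\tag{1}
$$
where $\|\cdot\|$ is the spectral norm. A list is *$\varepsilon$-separated* if all pairwise distances are at least $\varepsilon$. Its *diameter* $\Delta$ is the largest pairwise distance.

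By [1], [2], the best scalar LT for a pair at distance $d$ has Chernoff information $g(e^d)$, where
$$
g(x)=\frac12\left\{\ln\frac{x-1}{e\ln x}+\frac{\ln x}{x-1}\right\}.
$$
For $d\le1$, this is of order $d^2$. Thus, if the smallest distance is $\varepsilon\le1$, the bottleneck scalar Chernoff information is of order $\varepsilon^2$.

We put $L=\ln(8N)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The orthogonal projector onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. We use two standard facts.

**(F1)** [12] If $f$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le1$ and $\Pr(f-\mathbb Ef\ge u)\le e^{-u^2/2}$ for $u\ge0$. For $M$ such functions, $\mathbb E\max_i(f_i-\mathbb Ef_i)\le\sqrt{2\ln M}$.

**(F2)** [13] Let $\Sigma\preceq I$ be a $D\times D$ covariance matrix, and let $0<x\le1$. If $n\ge C(D+\ln(2/\delta))/x^2$, the sample covariance of $n$ samples from $\mathcal N(0,\Sigma)$ is within $x$ of $\Sigma$ in spectral norm with probability at least $1-\delta$.

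## III. Propositions to Reduce the Dimension of the Problem

Let $Q$ have $D$ orthonormal columns, and let $\hat S=XX^T/n$. The vector $\mathbf b=X^TQ\mathbf u$ takes $n$ measurements. With $D$ more, we obtain
$$
Q^T\hat SQ\,\mathbf u=\tfrac1nQ^TX\mathbf b.\tag{2}
$$
By (F2), $n$ may be taken proportional to $D$. A matrix-vector product inside a $D$-dimensional subspace therefore has cost proportional to $D$. Our aim is to halve the dimension using about $1+(\ln M)/D$ products.

### A. Locating a subspace from a few samples

**Proposition 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $U_1,\dots,U_M\subset\mathbb R^D$ be subspaces of dimension at most $r$, and let $k\ge1$. There is a randomized rule that maps $k+80$ vectors to a subspace $V$. If the vectors are independent $\mathcal N(0,S)$, with $S\succeq0$ unknown, then:*

1. *$\mathbb E\dim V\le C_1\big(r+(\ln M)/k\big)$.*
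2. *If $\operatorname{tr}(SP_{U_\theta}^\perp)\le\frac1{400}\operatorname{tr}S$ for some $\theta$, then $\mathbb E\operatorname{tr}(SP_V^\perp)\le\frac12\operatorname{tr}S$.*

The rule adds a little noise to the samples and projects them jointly onto a convex set built from the $U_i$. It then reads $V$ from the Jacobian of the projection. The trace of this Jacobian is the familiar number of degrees of freedom [14], [15]. We apply Stein's identity to the added noise to bound the dimension, and to the samples to show that their variance is captured.

### B. Halving the dimension

Fix the parameters
$$
J=\lceil\log_2(20N)\rceil,\qquad \delta_0=\frac1{20J},\qquad \tau=\frac1{200\sqrt J},\qquad p=\lceil\ln N\rceil,
$$
$$
T=\left\lceil\log_2\frac{N(3/\tau)^{4p}}{\delta_0}\right\rceil,\qquad \eta=\frac{\tau}{210\sqrt{C_1T}}.\tag{3}
$$
Then $J$ and $p$ are of order $L$, $T=O(L\ln L)$, and $\eta^{-2}=O(JT)$. In particular, $\eta\ge c/L^2$.

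**Proposition 2.** *Let $1\le D\le N$, and let $F_1,\dots,F_M$ be known symmetric $D\times D$ matrices of norm at most $1$. There is a randomized procedure that uses at most*
$$
CT^2p\left(1+\frac{\ln M}{D}\right)
$$
*matrix-vector products with an unknown symmetric matrix $A$, and returns an index $i$ and a subspace $V$. For every $A$, it satisfies $\mathbb E\dim V\le D/2$. If $\|A-F_\theta\|\le\eta$, then with probability at least $1-2\delta_0$,*
$$
\|(F_\theta-F_i)P_V^\perp\|\le2\tau .
$$

A first fit leaves a residual with few large singular values. Power iteration then supplies Gaussian vectors near the corresponding singular space. Each use of Proposition 1 halves, in expectation, the trace of a high power of the residual. In the end, only the restriction of $F_\theta$ to $V$ remains to be learned.

### C. From products to measurements

**Proposition 3.** *Let a symmetric matrix $B$, a radius $0<\rho\le1$ and $0<\delta<1$ be given. There is a scheme of cost at most*
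$$
C(N+\ln M)L^7\rho^{-2}\ln(2/\delta)
$$
*that returns a symmetric matrix $B'$. If $\Sigma\preceq I$, $\|\Sigma-B\|\le\rho$ and $\min_i\|\Sigma-\Sigma_i\|\le\eta\rho$, then $\|\Sigma-B'\|\le\rho/4$ with probability at least $1-\delta$.*

The proof applies Proposition 2 along a decreasing chain of subspaces. Smaller subspaces need more products, but by (2) each product is cheaper.

## IV. Measurement Cost of $M$-ary Hypothesis Testing

### A. Achievable cost

**Theorem 1.** *Let $\Sigma_1,\dots,\Sigma_M$ be any positive definite $N\times N$ matrices, with diameter $\Delta$. Let $0<\varepsilon\le1$ and $0<\delta\le1/3$. There is a scheme of cost*
$$
K\le C\,(N+\ln M)\,L^7\left(\frac1{\varepsilon^2}+\Delta\ln(2+\Delta)\right)\ln\frac1\delta\tag{4}
$$
*with the following guarantee. Whenever $\min_i d(\Sigma,\Sigma_i)\le c\varepsilon/L^2$, it returns $\hat\Sigma$ with $d(\hat\Sigma,\Sigma)\le\varepsilon/3$ with probability at least $1-\delta$. In particular, an $\varepsilon$-separated list can be classified with error $\delta$ at cost (4).*

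If the generalized eigenvalues are polynomially bounded in $N$, then $\Delta=O(L)$. At fixed $\delta$, the cost is then $N+\ln M$ divided by $g(e^\varepsilon)$, up to a factor polylogarithmic in $N$ alone.

The proof uses Proposition 3 first to whiten the data and then to refine the estimate. Since $\Sigma$ only has to be close to the list, the theorem also applies to infinite classes through finite covers.

### B. Lower bounds

The next proposition limits what any adaptive scheme can learn.

**Proposition 4.** *Suppose that $d(\Sigma_0,\Sigma_j)\le1$ for $j=1,\dots,m$, and put $E_j=\Sigma_0^{-1/2}\Sigma_j\Sigma_0^{-1/2}-I$. For a scheme of cost $K$, let $\mathbb P_j$ be the joint law of its randomness and readings under $\Sigma_j$. Then*
$$
\sum_{j=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac e2\,K\,\Big\|\sum_{j=1}^mE_j^2\Big\|.
$$

**Theorem 2.**

*(a) Every list of $M\ge2$ matrices with diameter $0<\Delta\le1$ requires cost at least $c(\ln M)/\Delta^2$ for error $1/3$.*

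*(b) Let $N\ge4$ and $0<\varepsilon\le1$. There is a list of at most $N$ normalized Gaussian trees on $N$ nodes that requires cost at least $cN\varepsilon^{-2}\ln(1/\delta)$ for every error $\delta\le1/3$. All its pairwise distances equal $\varepsilon$, its weights lie in $(0,3/4]$, and each tree after the first is one grafting operation away from the first.*

Part (b) also shows that the normalized error exponent, as $\delta\to0$, can be as small as order $\varepsilon^2/N$. The gain in Theorem 1 lies in the cost of the number of hypotheses, which that limit does not detect.

**Corollary 1.** *Let $N\ge4$, $0<\varepsilon\le1/20$ and $N\le M\le2^{N(N+1)/2}$. Let $K^*$ be the largest optimal cost, at error $1/3$, among $\varepsilon$-separated lists with at most $M$ members and diameter at most $1$. Then*
$$
c\,\frac{N+\ln M}{g(e^\varepsilon)}\le K^*\le CL^7\,\frac{N+\ln M}{g(e^\varepsilon)}.
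$$
*The same two bounds hold for the optimal cost of every $\varepsilon$-separated list with $M\ge e^N$ members and diameter at most $20\varepsilon$.*

### C. Comparing the observation models on Gaussian trees

**Theorem 3.**

*(a) Let $0<w_0<1$, $0<\varepsilon\le1$, $0<\delta\le1/3$ and $\Lambda=\ln\frac{8N}{\varepsilon(1-w_0)}$. One scheme of cost at most*
$$
CN\varepsilon^{-2}\Lambda^{10}\ln(1/\delta)
$$
*estimates every normalized $N$-node Gaussian tree with weights in $[-w_0,w_0]$ to distance $\varepsilon/3$, with probability at least $1-\delta$. It therefore classifies every $\varepsilon$-separated list of such trees.*

*(b) Let $N\ge10$ and $0<\varepsilon\le1/8$. There is an $\varepsilon$-separated list of normalized $N$-node Gaussian trees on which every one-pass scheme with error $1/3$ has cost at least $cN^2/\varepsilon^2$. These trees have weights in $(0,1/2]$ and differ only by the grafting of leaves.*

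By (F2), full observation classifies any $\varepsilon$-separated list at cost $CN^2/\varepsilon^2$. So in the worst case over lists of trees, one-pass LT observation saves at most a constant factor. Revisiting samples saves a factor $N$, up to logarithms, and Theorem 2(b) shows that no more can be saved when $w_0\ge3/4$. The gap occurs for trees that differ in many weak edges.

The covering argument in part (a) is not limited to trees. Consider precision matrices with at most $s$ edges and spectrum in $[1,\kappa]$. Rounding their entries to a grid of step $c\varepsilon/(NL^2)$ gives a cover with $\ln M\le C(N+s)\ln(8N\kappa/\varepsilon)$ and $\Delta\le\ln(4\kappa)$. Hence these graphical models can be estimated to distance $\varepsilon$ with $(N+s)/\varepsilon^2$ measurements, up to a factor polylogarithmic in $N\kappa/\varepsilon$.

## V. Conclusion

The maximum generalized eigenvalue, which governs scalar observation of two Gaussian trees, also governs the worst-case measurement cost of $M$-ary Gaussian testing. If samples can be revisited and the list is polynomially conditioned, dimension and entropy enter this cost as a sum, up to logarithmic factors. One-pass schemes must pay their product on some lists of trees.

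Our procedure searches over the list, so it is not efficient for exponentially many hypotheses. We have not determined the best power of $L$, or whether the dependence on $\Delta$ in (4) is necessary.

## References

[1] B. Li, S. Wei, Y. Wang and J. Yuan, "Chernoff information of bottleneck Gaussian trees," arXiv:1601.06873.

[2] B. Li, S. Wei, Y. Wang and J. Yuan, "Chernoff information between Gaussian trees," arXiv:1712.09742.

[3] B. Li, S. Wei, Y. Wang and J. Yuan, "Topological and algebraic properties of Chernoff information between Gaussian graphs," arXiv:1712.09741.

[4] V. Y. F. Tan, A. Anandkumar and A. S. Willsky, "Learning Gaussian tree models: Analysis of error exponents and extremal structures," *IEEE Trans. Signal Process.*, 2010.

[5] M. B. Westover, "Asymptotic geometry of multiple hypothesis testing," *IEEE Trans. Inf. Theory*, 2008.

[6] G. Dasarathy, P. Shah, B. N. Bhaskar and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544.

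[7] T. Vayer, E. Lasalle, R. Gribonval and P. Gonçalves, "Compressive recovery of sparse precision matrices," arXiv:2311.04673.

[8] G. Dasarathy, A. Singh, M.-F. Balcan and J. H. Park, "Active learning algorithms for graphical model selection," arXiv:1602.00354.

[9] J. Scarlett and V. Cevher, "Lower bounds on active learning for graphical model selection," arXiv:1607.02413.

[10] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281.

[11] N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco and D. Persson, "Query efficient structured matrix learning," arXiv:2507.19290.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[14] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.

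[15] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, 2000.

[16] G. Kamath, J. Li, V. Singhal and J. Ullman, "Privately learning high-dimensional distributions," *COLT*, 2019.

[17] E. Arias-Castro, E. J. Candès and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

## Appendix A. Proof of Proposition 1

**The rule.** Put $t=\operatorname{tr}S$, and let $s$ be the average squared norm of the last $80$ vectors. If $s=0$, return $V=\{0\}$. This settles the case $S=0$, so assume $t>0$. We have $\mathbb Es=t$ and $\operatorname{Var}s\le t^2/40$. Chebyshev's inequality gives
$$
\Pr(t/2\le s\le2t)\ge9/10.\tag{5}
$$
Until the last step, expectations are conditional on $s>0$.

Let $Z\in\mathbb R^{D\times k}$ hold the other $k$ vectors, and give $\mathbb R^{D\times k}$ the Frobenius inner product. Set
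$$
R=20\sqrt{ks},\qquad \omega=\sqrt{rk}+\sqrt{2\ln M},\qquad \sigma=\frac{ks}{800R\omega}.
$$
Let $\mathcal C$ be the convex hull of the union of the sets
$$
\{Z':\ \|Z'\|_F\le R,\ \text{all columns of }Z'\text{ lie in }U_i\},\qquad i=1,\dots,M,
$$
and let $\Pi$ be the nearest-point projection onto $\mathcal C$. Draw a standard Gaussian matrix $W$, and put $Y=Z+\sigma W$.

The map $\Pi$ is $1$-Lipschitz and is the gradient of a convex function. So almost surely it has a symmetric Jacobian $H$ at $Y$, with $0\preceq H\preceq I$. Divide $H$ into $D\times D$ blocks according to the columns of $Y$, and let $\bar H$ be the average of the $k$ diagonal blocks. Then $0\preceq\bar H\preceq I$.

Return the span $V$ of the eigenvectors of $\bar H$ with eigenvalue above $1/2$. It satisfies
$$
\dim V\le2\operatorname{tr}\bar H,\qquad P_V^\perp\preceq2(I-\bar H).\tag{6}
$$

**Two identities.** As a vector, $Y$ has the nonsingular covariance $\Omega=I_k\otimes(S+\sigma^2I)$. Gaussian integration by parts gives $\mathbb E[\Pi(Y)(\Omega^{-1}Y)^T]=\mathbb EH$. Also, $\mathbb E[W|Y]=\sigma\Omega^{-1}Y$ and $\mathbb E[Z|Y]=(I_k\otimes S)\Omega^{-1}Y$. Therefore
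$$
\mathbb E\langle W,\Pi(Y)\rangle=\sigma k\,\mathbb E\operatorname{tr}\bar H,\qquad
\mathbb E\langle Z,\Pi(Y)\rangle=k\,\mathbb E\operatorname{tr}(S\bar H).\tag{7}
$$

**The dimension.** Since $\Pi(Y)\in\mathcal C$, (F1) gives
$$
\mathbb E\langle W,\Pi(Y)\rangle\le R\,\mathbb E\max_i\|P_{U_i}W\|_F\le R\omega.\tag{8}
$$
By (7),
$$
k\,\mathbb E\operatorname{tr}\bar H\le R\omega/\sigma=320000\,\omega^2 .
$$
Now use (6) and $\omega^2\le2rk+4\ln M$. This proves the first claim for every value of $s$.

**The captured variance.** Assume the hypothesis of the second claim, and suppose that $t/2\le s\le2t$. A convex projection satisfies
$$
\|\Pi(Y)-\Pi(Z)\|_F^2\le\langle\sigma W,\Pi(Y)-\Pi(Z)\rangle .
$$
Since $W$ is independent of $Z$, (8) yields
$$
\mathbb E\|\Pi(Y)-\Pi(Z)\|_F^2\le\sigma R\omega\le kt/400.\tag{9}
$$

Projecting the columns of $Z$ onto $U_\theta$, and shrinking the result to norm $R$ if necessary, gives a point of $\mathcal C$. Hence
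$$
\|Z-\Pi(Z)\|_F\le\|P_{U_\theta}^\perp Z\|_F+(\|Z\|_F-R)_+ .
$$
The first term has second moment at most $kt/400$. For the second, use $(x-R)_+\le x^2/(4R)$, $\mathbb E\|Z\|_F^4\le3(kt)^2$ and $R^2\ge200kt$. Its second moment is at most $3kt/3200\le kt/400$. Together with (9), this gives
$$
\big(\mathbb E\|Z-\Pi(Y)\|_F^2\big)^{1/2}\le\tfrac3{20}\sqrt{kt}.
$$
By (7) and the Cauchy–Schwarz inequality,
$$
k\,\mathbb E\operatorname{tr}\big(S(I-\bar H)\big)=\mathbb E\langle Z,Z-\Pi(Y)\rangle\le\tfrac3{20}kt .
$$
Thus (6) gives $\mathbb E\operatorname{tr}(SP_V^\perp)\le3t/10$ for these values of $s$. For all other values, $\operatorname{tr}(SP_V^\perp)\le t$. By (5), the unconditional expectation is at most $4t/10$. ∎

## Appendix B. Proof of Proposition 2

**The procedure.** Set
$$
u=\sqrt{2\ln\frac{M+1}{\delta_0}},\quad
k_0=\left\lceil\frac{(2+4u)^2}{\eta^2D}\right\rceil,\quad
r=\left\lfloor\frac D{4C_1T}\right\rfloor,\quad
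k=\left\lceil\frac{4C_1T\ln M}D\right\rceil .
$$
Draw a standard Gaussian $D\times k_0$ matrix $G$. Choose $i$ to minimize $\|AG-F_iG\|_F$. Starting from $V=\{0\}$, perform the following round $T$ times.

1. Put $P=P_V^\perp$ and $R=(A-F_i)P$. For each $j$, let $U_j$ be the span of $r$ leading right singular vectors of the known matrix $(F_j-F_i)P$.
2. Compute $(R^TR)^p\mathbf g$ for $k+80$ new standard Gaussian vectors $\mathbf g$. Given the past, the results are independent $\mathcal N(0,S)$, with $S=(R^TR)^{2p}$.
3. Apply Proposition 1 to obtain $V'$, and replace $V$ by $V+V'$.

The number of products is $k_0+2pT(k+80)$. By (3), this is at most $CT^2p(1+(\ln M)/D)$. For every $A$,
$$
\mathbb E\dim V\le TC_1\big(r+(\ln M)/k\big)\le D/2 .
$$
From now on, assume $\|A-F_\theta\|\le\eta$.

**The first fit.** For a fixed matrix $E$, the function $G\mapsto\|EG\|_F$ is $\|E\|$-Lipschitz and has second moment $k_0\|E\|_F^2$. By (F1), its mean lies between $\sqrt{k_0}\|E\|_F-\|E\|$ and $\sqrt{k_0}\|E\|_F$. A union bound shows that, with probability at least $1-\delta_0$,
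$$
\|(F_j-F_\theta)G\|_F\ge\sqrt{k_0}\|F_j-F_\theta\|_F-2(1+u)\quad\text{for all }j,
$$
$$
\|(A-F_\theta)G\|_F\le\eta\sqrt{k_0D}+u .
$$
The choice of $i$ gives $\|(F_i-F_\theta)G\|_F\le2\|(A-F_\theta)G\|_F$. On this event, therefore,
$$
\|F_i-F_\theta\|_F\le2\eta\sqrt D+\frac{2+4u}{\sqrt{k_0}}\le3\eta\sqrt D.\tag{10}
$$
We condition on a matrix $G$ for which (10) holds.

**One round.** By (10), singular value number $r+1$ of $(F_\theta-F_i)P$ is at most $3\eta\sqrt{D/(r+1)}\le6\eta\sqrt{C_1T}$. Hence
$$
\|RP_{U_\theta}^\perp\|\le7\eta\sqrt{C_1T}=\tau/30 .
$$
Define the potential $\Phi=\operatorname{tr}S$. Using Hölder's inequality on the eigenvalues in the last step, we get
$$
\begin{aligned}
\operatorname{tr}(SP_{U_\theta}^\perp)
&=\big\|(RP_{U_\theta}^\perp)^TR\,(R^TR)^{p-1}\big\|_F^2\\
&\le\frac{\tau^2}{900}\operatorname{tr}(R^TR)^{2p-1}
\le\frac{\tau^2}{900}\,D^{1/(2p)}\,\Phi^{1-1/(2p)} .
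\end{aligned}
$$
Here $D^{1/(2p)}\le2$. So if $\Phi>\tau^{4p}$, the right side is at most $\Phi/400$, and the second claim of Proposition 1 applies.

Let $P'=P_{V+V'}^\perp$. The next residual is $RP'$. Choose an orthonormal basis $\{\mathbf f\}$ of the range of $P'$ consisting of eigenvectors of $P'R^TRP'$. By Jensen's inequality, the next potential satisfies
$$
\Phi'=\sum_{\mathbf f}(\mathbf f^TR^TR\,\mathbf f)^{2p}\le\sum_{\mathbf f}\mathbf f^TS\mathbf f=\operatorname{tr}(SP')\le\operatorname{tr}(SP_{V'}^\perp).
$$
Thus $\Phi'\le\Phi$ always. When $\Phi>\tau^{4p}$, the conditional mean of $\Phi'$ is at most $\Phi/2$.

**All rounds.** It follows that the mean of $\Phi\,\mathbf 1\{\Phi>\tau^{4p}\}$ is at least halved in each round. Initially $\|R\|\le3$, so $\Phi\le N3^{4p}$. After $T$ rounds,
$$
\Pr(\Phi>\tau^{4p})\le2^{-T}N(3/\tau)^{4p}\le\delta_0 .
$$
Outside this event, $\|(A-F_i)P_V^\perp\|\le\tau$. Hence $\|(F_\theta-F_i)P_V^\perp\|\le\tau+\eta\le2\tau$. ∎

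## Appendix C. Proof of Proposition 3

**One run.** Define $F_j=(\Sigma_j-B)/(2\rho)$ if this matrix has norm at most $1$, and $F_j=0$ otherwise. Set $V_0=\mathbb R^N$. For $\ell=0,\dots,J-1$, do the following.

Let $D=\dim V_\ell$. If $D=0$, put $V_{\ell+1}=\{0\}$ and $i_\ell=1$. Otherwise, let the columns of $Q$ be an orthonormal basis of $V_\ell$. Take
$$
n=\left\lceil\frac{CD\ln(2/\delta_0)}{\eta^2\rho^2}\right\rceil
$$
new slots, with sample covariance $\hat S$. Apply Proposition 2 to the matrices $Q^TF_jQ$ and
$$
A=Q^T(\hat S-B)Q/(2\rho),
$$
computing the products by (2). If it returns $(i_\ell,V)$, put $V_{\ell+1}=QV$.

Writing $P_\ell=P_{V_\ell}$, output $B+2\rho\hat F$, where
$$
\hat F=\sum_{\ell=0}^{J-1}\big(P_\ell F_{i_\ell}P_\ell-P_{\ell+1}F_{i_\ell}P_{\ell+1}\big).
$$

**Cost.** Each product costs $n+D\le2n$ measurements. On every outcome, the run costs at most
$$
CJ\,T^2p\,(N+\ln M)\,\frac{\ln(2/\delta_0)}{\eta^2\rho^2}
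\le C(N+\ln M)\frac{L^6(\ln L)^4}{\rho^2}
\le C(N+\ln M)\frac{L^7}{\rho^2}.
$$

**Accuracy.** Assume the hypotheses, and choose $\theta$ with $\|\Sigma-\Sigma_\theta\|\le\eta\rho$. Then $\|\Sigma_\theta-B\|\le2\rho$, so $F_\theta=(\Sigma_\theta-B)/(2\rho)$.

At each level, (F2) gives $\|Q^T(\hat S-\Sigma)Q\|\le\eta\rho$ with conditional probability at least $1-\delta_0$. In that case $\|A-Q^TF_\theta Q\|\le\eta$. The randomness used in Proposition 2 is independent of the slots, so its guarantee applies to this $A$.

Put $E_\ell=P_\ell(F_\theta-F_{i_\ell})P_\ell$ and $O_\ell=P_\ell-P_{\ell+1}$. We also have $\mathbb E\dim V_J\le2^{-J}N\le1/20$. So with probability at least $1-3J\delta_0-1/20=4/5$,
$$
V_J=\{0\}\qquad\text{and}\qquad\|E_\ell O_\ell\|\le2\tau\ \text{ for all }\ell .
$$
On this event, telescoping gives
$$
F_\theta-\hat F=\sum_\ell(E_\ell-P_{\ell+1}E_\ell P_{\ell+1})=\sum_\ell E_\ell O_\ell+\sum_\ell O_\ell E_\ell P_{\ell+1}.
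$$
The $O_\ell$ are mutually orthogonal projectors. For a unit vector $\mathbf x$,
$$
\Big\|\sum_\ell E_\ell O_\ell\mathbf x\Big\|\le2\tau\sum_\ell\|O_\ell\mathbf x\|\le2\tau\sqrt J .
$$
The transpose of the second sum obeys the same bound. Hence $\|F_\theta-\hat F\|\le4\tau\sqrt J=1/50$. The output is within $\rho/25+\eta\rho\le\rho/12$ of $\Sigma$.

**Confidence.** Make $\lceil C\ln(2/\delta)\rceil$ independent runs. With probability at least $1-\delta$, more than half are accurate to $\rho/12$. Return an output that is within $\rho/6$ of more than half of the outputs, or $B$ if there is none. On the stated event, such an output exists and is within $\rho/6$ of an accurate one. It is therefore within $\rho/4$ of $\Sigma$. ∎

## Appendix D. Proof of Theorem 1

For a known $\Gamma\succ0$, a measurement of $\Gamma^{-1/2}X$ is a measurement of $X$. So we may apply Proposition 3 to $\Sigma'=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ and the correspondingly transformed list.

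Suppose that $\Sigma\preceq\Gamma$. Then $\Sigma'\preceq I$, and by (1) the transformed list has a member within $2c\varepsilon/L^2$ of $\Sigma'$. Choose $c$ so that this is at most $\eta\varepsilon/18$. The last hypothesis of Proposition 3 then holds for all $\rho\ge\varepsilon/18$.

**Whitening.** We use recursive preconditioning, a device also used in private covariance estimation [16]. Start with $\Gamma=e^{\Delta+1}\Sigma_1$. Then $\Sigma\preceq\Gamma\preceq\kappa\Sigma$, with $\kappa=e^{2\Delta+2}$.

Apply Proposition 3 with $B=0$ and $\rho=1$, and set
$$
\Gamma_{\rm new}=\Gamma^{1/2}(B'+I/4)\Gamma^{1/2}.
$$
If the call succeeds, then
$$
\Sigma\preceq\Gamma_{\rm new}\preceq\Sigma+\Gamma/2\preceq(1+\kappa/2)\Sigma .
$$
If $\Gamma_{\rm new}$ is not positive definite, a call has failed, and we stop with an arbitrary output.

Each successful step halves $\kappa-2$. After $m_1=\lceil3(\Delta+1)\rceil$ steps, we have $I/3\preceq\Sigma'\preceq I$. Give each step failure probability $\delta/(2m_1)$.

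**Refinement.** Keep $\Gamma$ fixed, and let $m_2$ be the least integer with $4^{-m_2}\le\varepsilon/18$. Start from $B=0$. For $j=0,\dots,m_2-1$, apply Proposition 3 with $\rho=4^{-j}$ and failure probability $\delta2^{-(m_2-j)-1}$, and replace $B$ by $B'$.

With probability at least $1-\delta$, all calls in both stages succeed. Then $\|B-\Sigma'\|\le\varepsilon/18$, so
$$
(1-\varepsilon/6)\Sigma'\preceq B\preceq(1+\varepsilon/6)\Sigma'.
$$
Thus $\hat\Sigma=\Gamma^{1/2}B\Gamma^{1/2}$ satisfies $d(\hat\Sigma,\Sigma)\le\varepsilon/3$. If $\Sigma$ belongs to an $\varepsilon$-separated list, it is the member nearest to $\hat\Sigma$.

The total cost is at most
$$
C(N+\ln M)L^7\left(m_1\ln\frac{4m_1}\delta+\sum_{j=0}^{m_2-1}16^j\ln\frac{2^{m_2-j+2}}\delta\right).
$$
The sum is at most $C\varepsilon^{-2}\ln(1/\delta)$, and (4) follows. ∎

## Appendix E. Proof of Proposition 4

Condition on the private randomness, whiten by $\Sigma_0$, and stack the samples into one vector $\boldsymbol\xi$. Its covariance is $I$ under $\Sigma_0$. Under $\Sigma_j$, it is $I+\tilde E$, where $\tilde E=I_n\otimes E_j$.

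By Gram–Schmidt, we may assume that the readings are $y_t=\mathbf a_t^T\boldsymbol\xi$ with $\mathbf a_1,\dots,\mathbf a_K$ orthonormal. Redundant or unused measurements can be replaced by new ones, adding slots if necessary. This can only increase the divergences. Under $\mathbb P_0$, each $y_t$ is standard normal and independent of the past.

Let $A=A(\mathbf y)$ have rows $\mathbf a_t^T$, and put $G=A\tilde EA^T$. The earlier readings determine $\mathbf a_t$. By induction, the conditional law of $y_t$ is the same as if $\mathbf a_1,\dots,\mathbf a_t$ had been fixed in advance. So the density of $\mathbb P_j$ at $\mathbf y$ is that of $\mathcal N(0,I+G(\mathbf y))$ at $\mathbf y$. Hence
$$
2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\mathbb E_0\big[\ln\det(I+G)+\mathbf y^T\big((I+G)^{-1}-I\big)\mathbf y\big].
$$
We have $\ln\det(I+G)\le\operatorname{tr}G$ and $I+G\succeq I/e$. Also, $(I+G)^{-1}=I-G+G^2(I+G)^{-1}$. With $\mathbf w=A^T\mathbf y$, it follows that
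$$
2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\mathbb E_0\Big[\sum_t\mathbf a_t^T\tilde E\mathbf a_t-\mathbf w^T\tilde E\mathbf w+e\,\mathbf w^T\tilde E^2\mathbf w\Big].\tag{11}
$$

The vector $\mathbf w=\sum_ty_t\mathbf a_t$ is a sum of martingale differences. For every fixed symmetric $\Omega$, therefore,
$$
\mathbb E_0\,\mathbf w^T\Omega\mathbf w=\mathbb E_0\sum_t\mathbf a_t^T\Omega\mathbf a_t .
$$
The first two terms of (11) cancel. The last equals $e\,\mathbb E_0\sum_t\mathbf a_t^T(I_n\otimes E_j^2)\mathbf a_t$. Summing over $j$ proves the claim. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 1

### A. Part (a)

Since $e^\Delta-1\le2\Delta$, Proposition 4 bounds every pairwise divergence by $6K\Delta^2$. Fano's inequality gives $6K\Delta^2\ge\frac23\ln M-\ln2$. Distinguishing one pair with error $1/3$ also requires $6K\Delta^2\ge\frac13\ln2$. Together these bounds prove the claim for all $M\ge2$.

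### B. Part (b)

Let $m=\lfloor(N-1)/3\rfloor$, $\beta=2\sinh(\varepsilon/2)$ and $w=\beta/\sqrt{1+\beta^2}\le3/4$. In the base tree, a root $0$ has children $u_j,v_j$ for $j=1,\dots,m$, with weights $1/\sqrt2$. A leaf $l_j$ is attached to $u_j$ with weight $w$. Any remaining nodes are leaves of the root with weight $1/2$. In tree $j$, the leaf $l_j$ is grafted to $v_j$.

Use the coordinates $x_0$, the standardized innovations of the remaining nodes, and
$$
\zeta_j=x_{u_j}-x_{v_j},\qquad
\zeta_j'=x_{u_j}+x_{v_j}-\sqrt2\,x_0,\qquad
z_j=\frac{x_{l_j}-wx_{u_j}}{\sqrt{1-w^2}} .
$$
They are independent standard normal variables in the base tree. In tree $j$, the covariance changes only on $(\zeta_j,z_j)$, where it becomes
$$
\begin{bmatrix}1&-\beta\\-\beta&1+\beta^2\end{bmatrix}.
$$
This block has eigenvalues $e^{\pm\varepsilon}$, and different $j$ use disjoint blocks. So all pairwise distances equal $\varepsilon$, and $\|\sum_jE_j^2\|\le4\varepsilon^2$.

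Error $\delta$ requires $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge c\ln(1/\delta)$ for each $j$. Proposition 4 gives $cm\ln(1/\delta)\le6K\varepsilon^2$. ∎

### C. Corollary 1

The upper bounds follow from Theorem 1, and Theorem 2(b) gives $K^*\ge cN/\varepsilon^2$.

By volume comparison, the set of symmetric matrices with $\|\Sigma-I\|\le8\varepsilon$ contains $2^{N(N+1)/2}$ matrices at mutual spectral distance at least $4\varepsilon$. By (1), they are $\varepsilon$-separated. Their diameter is at most $\ln\frac{1+8\varepsilon}{1-8\varepsilon}\le20\varepsilon$. Applying Theorem 2(a) to $M$ of them gives $K^*\ge c(\ln M)/\varepsilon^2$.

The lower bound for an individual list follows from Theorem 2(a) and $\ln M\ge N$. ∎

## Appendix G. Proof of Theorem 3

### A. Part (a)

By Proposition 1 of [1], the precision matrix of a normalized tree has entry $-w/(1-w^2)$ at an edge of weight $w$, and zero at non-edges. Its diagonal entries are $1+\sum w^2/(1-w^2)$, summed over the incident edges. Its absolute row sums are therefore $1+\sum|w|/(1-|w|)\le N/(1-w_0)$. Since $\operatorname{tr}\Sigma=N$,
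$$
\frac{1-w_0}N\,I\preceq\Sigma\preceq NI.\tag{12}
$$
So the class has diameter at most $2\Lambda$.

Round every weight toward zero to a multiple of $s=c'\varepsilon(1-w_0)/(N^3L^2)$. Each covariance entry changes by at most $Ns$, so the matrix changes by at most $N^2s$ in norm. By (12), the rounded tree is within distance $2c'\varepsilon/L^2$ of the original. For a small absolute $c'$, this is within the tolerance of Theorem 1.

There are at most $N^{N-2}(3/s)^{N-1}$ rounded trees, so $\ln M\le CN\Lambda$. Substituting in (4) and using $L\le\Lambda$ proves part (a).

### B. Part (b)

**The list.** Put $m=N-2$ and $\beta=4\varepsilon\le1/2$. Define $w>0$ by $w/\sqrt{1-w^2}=2\beta/\sqrt m$, so that $w\le1/2$. Join two hub variables $h_+,h_-$ by an edge of weight $1/2$. For $\mathbf v\in\{\pm m^{-1/2}\}^m$, attach leaf $i$ with weight $w$ to the hub given by the sign of $v_i$.

Let $h=h_+-h_-$, $\bar h=(h_++h_-)/2$ and $z_i=(x_i-w\bar h)/\sqrt{1-w^2}$. This invertible change of variables does not depend on $\mathbf v$, and it gives
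$$
\mathbf z=\beta\,\mathbf v\,h+\boldsymbol\xi.\tag{13}
$$
Here $h\sim\mathcal N(0,1)$, $\boldsymbol\xi\sim\mathcal N(0,I)$ and $\bar h$ are independent.

A greedy choice and Hoeffding's inequality give $M\ge e^{m/8}$ vectors $\mathbf v$ at mutual Hamming distance at least $m/4$. Their Euclidean distances are at least $1$. The covariance matrices of $(h,\mathbf z)$ have norm at most $1+\beta+\beta^2\le2$, and their first columns differ by at least $\beta$ in norm. By (1), the trees are at mutual distance at least $\ln(1+\beta/2)\ge\varepsilon$.

**The likelihood.** We reduce to adaptive sensing with fresh noise, the setting of [17]. Take a one-pass scheme of cost $K$ and error $1/3$. Once the measurements on a block have been chosen, reveal the hub values in that block for free.

Let $\mathbf h$ hold the values of $h$ in the block, and let the columns of $Z$ be the values of $\mathbf z$. The readings are then equivalent to $y_j=\langle A_j,Z\rangle$, for Frobenius-orthonormal matrices $A_j$ chosen independently of $\mathbf h$. Given $\mathbf h$ and the past, these are independent $\mathcal N(\mathbf v^T\mathbf c_j,1)$ variables, where $\mathbf c_j=\beta A_j\mathbf h$.

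The model (13) defines a law $\mathbb P_{\mathbf u}$ of the whole record for every $\mathbf u\in\mathbb R^m$. Summing over all blocks, put $\mathbf b=\sum_jy_j\mathbf c_j$ and $\Omega=\sum_j\mathbf c_j\mathbf c_j^T$. The density of $\mathbb P_{\mathbf u}$ relative to $\mathbb P_{\mathbf 0}$ is
$$
f_{\mathbf u}=\exp\big(\mathbf u^T\mathbf b-\tfrac12\mathbf u^T\Omega\mathbf u\big).
$$
Given the earlier blocks, $\|A_j\mathbf h\|^2$ has mean $1$. Hence $\mathbb E_{\mathbf v}\operatorname{tr}\Omega\le\beta^2K$. With $t=6\beta^2K$, Markov's inequality gives, for each $\mathbf v$ in the list,
$$
\mathbb P_{\mathbf v}(\text{the output is }\mathbf v,\ \operatorname{tr}\Omega\le t)\ge\tfrac23-\tfrac16=\tfrac12.\tag{14}
$$

**Comparison with a mixture.** Let $\bar{\mathbb P}$ be the mixture of the $\mathbb P_{\mathbf u}$ over $\mathbf u\sim\mathcal N(0,sI)$, with $s=t^{-1/2}$. Completing the square shows that its density is
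$$
\bar f=\det(I+s\Omega)^{-1/2}\max_{\mathbf u}f_{\mathbf u}\,e^{-\|\mathbf u\|^2/(2s)}.
$$
On the event $\operatorname{tr}\Omega\le t$, every unit vector $\mathbf v$ therefore satisfies
$$
f_{\mathbf v}\le e^{st/2+1/(2s)}\bar f=e^{\sqrt t}\,\bar f .
$$
By (14), $\frac12\le e^{\sqrt t}\,\bar{\mathbb P}(\text{the output is }\mathbf v)$. Summing over the list gives $M/2\le e^{\sqrt t}$. Since $m\ge8$,
$$
K\ge\frac{(m/8-\ln2)^2}{6\beta^2}\ge c\,\frac{N^2}{\varepsilon^2}.\qquad∎
$$
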